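# Uncoordinated Quantization Gives Consensus ADMM a Cube-Root Error Floor on Large Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized consensus ADMM that Bastianello, Rikos and Johansson use for distributed learning. It lets each agent choose its own quantization level, and its error is bounded by a network-dependent multiple of the largest level $\Delta$. We determine how much of this guarantee can be made independent of the network size. We consider large rings with zero initialization, i.i.d. inputs having a density and finite variance, and levels that follow any fixed nonconstant periodic pattern. For every penalty and all small $\Delta$, the asymptotic root-mean-square error of the synchronous scheme has order $\Delta^{1/3}$ in probability. The lower bound holds at every iteration, and an asymptotic version holds under all fair asynchronous schedules. In contrast, with a common level and a penalty of at most $1/2$, the asymptotic error is $O(\Delta)$ with probability tending to one as the ring grows. Finally, on arbitrary connected graphs whose neighbors use different levels, we show that the worst equilibrium error is governed by mean distance.

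## I. Introduction

Distributed learning over a peer-to-peer network alternates local training with an averaging step, and limited bandwidth forces the averaging to use quantized messages. Bastianello, Rikos and Johansson [1] perform this step with the consensus ADMM of [2], which tolerates asynchrony, packet losses and additive errors [3]. A distinctive feature of their design is that the quantizers may be *uncoordinated*. Their error bound depends only on the largest local level $\Delta$ [1, Remark 3], so agents can refine their quantizers without the voting used in [4].

The constant in that bound depends on the network, and one may hope to remove this dependence. For a different, node-based ADMM with a common quantizer, Zhu and Chen [5] bound the error of the limit, or of the mean over a cycle, independently of the network size; see also [6]. Recent ADMM methods with a finite-time averaging step also use a common level [7]. In the other direction, size-dependent errors are known for rounded averaging over specially chosen graph sequences [8], and for special equilibria of quantized opinion dynamics [9] and load balancing [10]. We are not aware of a lower bound that isolates the cost of mismatched quantizers.

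In this paper we show that a mismatch changes the *exponent* of $\Delta$. It does so on a fixed graph, from the standard initialization, and for typical inputs. Our contributions are the following.

1. On large rings with i.i.d. inputs and mixed levels, we prove that the synchronous error floor has order $\Delta^{1/3}$ for every penalty and all small $\Delta$. The lower bound extends to asynchronous and lossy operation.
2. We deduce that the worst-case floor on such a ring of $N$ agents has order $N\Delta$. We also show that the learning algorithm of [1] inherits the cube-root lower bound on a quadratic problem.
3. For a common level and penalty $\rho\le1/2$, we prove an $O(\Delta)$ bound for the same random inputs on large rings. It covers nonconvergent trajectories.
4. On every connected graph whose neighbors use different levels, we determine the worst equilibrium error up to a factor of three and an additive degree term.

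The proof views the auxiliary variables as an interface pinned by disorder, and borrows three ideas. The comparison principle is a version of Middleton's no-passing rule [11]. Building a barrier site by site so that its slope drifts upward follows Dondl, Jesenko and Scheutzow [12]. The balance between a random walk and a parabola is familiar from collective pinning [13] and cube-root asymptotics [14]. The step specific to our problem is to show that unequal rounding lattices produce this drift for every penalty.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $N$ agents, neighborhoods $\mathcal N_i$ and mean degree $\bar d$. Agent $i$ holds $y_i\in\mathbb R$, and the goal is to compute $\bar y=\frac1N\sum_i y_i$. We use scalar inputs because the iteration acts coordinatewise. Agent $i$ has the quantizer
$$q_i(x)=\Delta_i\lfloor x/\Delta_i+1/2\rfloor,\qquad \Delta=\max_i\Delta_i .$$
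Given a penalty $\rho>0$, Algorithm 1 of [1] computes estimates and messages by
$$w_i=\frac{y_i+\sum_{j\in\mathcal N_i}z_{ij}}{1+\rho|\mathcal N_i|},\qquad F_{ij}(z)=q_j(2\rho w_j-z_{ji}).\tag{1}$$
When a message arrives, the receiver sets
$$z_{ij}^{\ell+1}=\tfrac12\big(z_{ij}^\ell+F_{ij}(z^\ell)\big).\tag{2}$$
We call $F_{ij}(z)$ the *target* of $z_{ij}$, and write $a_i=2\rho w_i$.

A *schedule* specifies which variables undergo (2) in each round. It may depend on the inputs. It is *fair* if every variable is updated infinitely often, and *synchronous* if all are updated in every round.

A state is an *equilibrium* if $F(z)=z$. It is *$\theta$-stationary* if $\|F(z)-z\|_\infty\le2\theta$, meaning that a full round would pass the termination test of [1] at every agent. We do not analyze the outputs of agents that stop individually before the network is stationary. Accuracy is measured by
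$$\operatorname{err}(w)=\Big(\frac1N\sum_i(w_i-\bar y)^2\Big)^{1/2},\qquad e_i=\limsup_{\ell\to\infty}|w_i^\ell-\bar y| .$$

**Assumption 1 (Network and inputs).** The graph is a ring, with indices modulo $N\ge3$. The inputs are i.i.d. with a density $f$, mean $\mu$ and finite variance $\sigma^2$.

**Assumption 2 (Mixed levels).** The levels are deterministic, and the ratios $\Delta_i/\Delta$ belong to a finite set $\mathcal D\subset(0,1]$. For some integer $P\ge2$, any $P$ consecutive agents include one with $\Delta_i=\Delta$ and one with $\Delta_i<\Delta$.

Every nonconstant pattern repeated around the ring satisfies Assumption 2. For example, let every second agent zoom in once by the factor $0.1$ used in [1].

Below, "for small $\Delta$" refers to a threshold that may depend on $\rho,f,\mathcal D,P$ and a confidence parameter $\eta$. It never depends on $N$ or on the arrangement of the levels.

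## III. Barrier Design

In this section we bound the amount that the scheme can ever transport across one edge of the ring.

### A. Monotone coordinates

Set $u_i=z_{i,i+1}$, $v_i=-z_{i,i-1}$ and $\kappa=2\rho/(1+2\rho)\in(0,1)$. On the ring we identify $z$ with $(u,v)$ and order states componentwise. Then $a_i=\kappa(y_i+u_i-v_i)$, and the targets of $u_{i-1}$ and $v_{i+1}$ are, respectively,
$$q_i\big(\kappa y_i+\kappa u_i+(1-\kappa)v_i\big),\qquad -q_i\big(\kappa y_i-(1-\kappa)u_i-\kappa v_i\big).\tag{3}$$
Both are nondecreasing in $(u,v)$.

Edge $i$ joins agents $i$ and $i+1$ and carries the pair $(u_i,v_{i+1})$. Define $s_i=u_i-v_{i+1}$ and the *flow* $\varphi_i=(u_i+v_{i+1})/2$. Then (1) gives
$$(1+2\rho)w_i=y_i+\varphi_i-\varphi_{i-1}+\tfrac12(s_{i-1}+s_i).\tag{4}$$

We call a state a *barrier* if, for every $i$, we have $u_{i-1},v_{i+1}\in\Delta_i\mathbb Z$ and
$$\begin{aligned}\kappa y_i+\kappa u_i+(1-\kappa)v_i&<u_{i-1}+\Delta_i/2,\\-\kappa y_i+(1-\kappa)u_i+\kappa v_i&<v_{i+1}+\Delta_i/2 .\end{aligned}\tag{5}$$
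At a state below a barrier, all targets are below that barrier, however ties are rounded. By (2), **a trajectory that starts below a barrier stays below it under every schedule**.

### B. The drift created by a mismatch

We solve (5) from left to right. Start from a deterministic pair $(u_0,v_1)\in\Delta_1\mathbb Z\times\Delta_0\mathbb Z$. For $i=1,\dots,N$:

- take the largest $u_i\in\Delta_{i+1}\mathbb Z$ satisfying the first inequality in (5);
- take the smallest $v_{i+1}\in\Delta_i\mathbb Z$ satisfying the second.

We call the sequence $R_k=(u_k,v_{k+1})$, $0\le k\le N$, a *branch*. It lives on the ring cut open at edge $0$, so $R_N$ may differ from $R_0$. Define
$$b=\frac{1-\kappa}{36P},\qquad\lambda=\frac{b\Delta}{4\rho},\qquad L=\Big(\frac\sigma\lambda\Big)^{2/3}.$$
The following lemma is proved in Appendix A.

**Lemma 1 (Drift).** Under Assumptions 1 and 2, every branch satisfies $|s_i-s_{i-1}|\le\Delta$. For small $\Delta$, uniformly in the starting pair,
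$$\mathbb E[s_i-s_{i-1}\mid y_1,\dots,y_{i-1}]\ge\frac{\Delta_i-\Delta_{i+1}}2+\frac{1-\kappa}6\,\Delta_{i+1}\mathbf 1_{\{\Delta_{i+1}>\Delta_i\}}-b\Delta .$$

The first term telescopes, while the second contributes at every increase of the level. Hence $s_k$ grows linearly. Since $s_k$ controls the slope of the branch, the branch curves upward. With a common level, $s_k$ is constant along every branch.

### C. Bounded transport

For $z^0=0$, let $J_i$ be the supremum of $\max\{|u_i^\ell|,|v_{i+1}^\ell|\}$ over all times and all schedules. Joining two branches into a barrier gives the next result, proved in Appendix B.

**Lemma 2 (Transport bound).** Under Assumptions 1 and 2, for small $\Delta$, every edge $i$ and every $t\in[1,N/L]$ satisfy
$$\Pr\big(J_i>3t^2\sigma\sqrt L\big)\le12\,t^{-3}.$$

**Remark 1 (Origin of the exponent).** A block of $m$ agents has an input imbalance of order $\sigma\sqrt m$. By Lemma 2, this imbalance cannot leave the block once $m$ is a large multiple of $L$. An error of order $\sigma/\sqrt L$ therefore remains, and this is proportional to $\Delta^{1/3}$.

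## IV. Error Analysis

We now state the main result, whose proof is in Appendix C. Put
$$\varepsilon=(\sigma^2\Delta/\rho)^{1/3}.$$

**Theorem 1 (Cube-root error floor).** Let Assumptions 1 and 2 hold, and let $\rho>0$, $z^0=0$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on $P$, $\eta$ and $\max\{\rho,1\}$, with the following property. For small $\Delta$ and every $N\ge C(\rho\sigma/\Delta)^{2/3}$, the statements below hold together with probability at least $1-\eta$.

(a) Under the synchronous schedule,
$$c\varepsilon\le\inf_{\ell\ge0}\operatorname{err}(w^\ell)\le\limsup_{\ell\to\infty}\operatorname{err}(w^\ell)\le C\varepsilon .$$

(b) Under every fair schedule, $\frac1N\sum_ie_i\ge c\varepsilon$.

(c) Under every schedule and for every $\theta\ge0$, each $\theta$-stationary state that is visited has $\operatorname{err}(w)\ge c\varepsilon-2\theta$.

The theorem is consistent with the error bound of [1], whose constant depends on the graph. It shows that, for uncoordinated quantizers, no bound $O(\Delta^\gamma)$ with $\gamma>1/3$ holds uniformly in $N$.

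**Remark 2 (Size of the mismatch).** The constants $c,C$ do not depend on $\mathcal D$. Alternating the levels $\Delta$ and $0.999\Delta$ gives the same bounds as alternating $\Delta$ and $0.1\Delta$. Only the threshold on $\Delta$ changes. The result is asymptotic, and we have not optimized the constants or this threshold.

Two consequences follow, both proved at the end of Appendix C.

**Corollary 1 (Worst-case inputs).** Fix $\rho,\mathcal D,P$, and consider rings satisfying Assumption 2, run synchronously from $z^0=0$. There are $c',C'>0$ such that, for all large $N$ and every $\Delta>0$,
$$c'N\Delta\le\sup_{y\in\mathbb R^N}\limsup_{\ell\to\infty}\operatorname{err}(w^\ell)\le C'N\Delta .$$

**Corollary 2 (Learning).** In the setting of Theorem 1, apply Algorithm 2 of [1] to the costs $\frac12(x-y_i)^2$, with unit step-size, exact gradients and all agents active. Let each coordination phase run synchronously from zero for any number of rounds. With probability at least $1-\eta$, the stacked iterates satisfy $\|\boldsymbol x_k-\boldsymbol x^*\|\ge c\varepsilon\sqrt N$ for all $k\ge1$.

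## V. Comparison with Coordinated Quantization

### A. Equilibria on arbitrary graphs

Give edge $\{i,j\}$ the length $(\Delta_i+\Delta_j)/2$, and let $\bar D_o=\frac1N\sum_i\operatorname{dist}(o,i)$ be the mean distance from agent $o$. Let $W_o$ be the supremum of $|w_o-\bar y|$ over all inputs and all their equilibria. Appendix D proves the following.

**Proposition 1 (Equilibrium error).** Let $\mathcal G$ be connected and $\rho>0$.

(a) If all levels equal $\Delta$, then $W_o\le\big(\frac1{2\rho}+\frac{\bar d}4\big)\Delta$.

(b) If $\Delta_i\ne\Delta_j$ on every edge, then
$$\frac13\cdot\frac{\bar D_o}{2\rho}-\frac{\bar d\Delta}4\le W_o\le\frac{\bar D_o}{2\rho}+\frac{\bar d\Delta}4 .$$
The factor $1/3$ can be replaced by $1$ if $\Delta_i/\Delta_j$ is irrational on every edge.

### B. Trajectories on rings

A bound on equilibria does not cover all trajectories. On a ring with common level $1$, $y=0$ and $\rho<1/2$, the values $u_i=1/3$ and $v_i=2/3$ are exchanged in every synchronous round. Thus the finite-time conclusion of [1, Lemma 1] can fail for a nonzero initial state, and we do not use it. The next result, proved in Appendix E, does not assume convergence.

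**Proposition 2 (Common level).** Let Assumption 1 hold, let $\rho\le1/2$, and let all levels equal $\Delta\le\sigma$. With probability tending to one as $N\to\infty$, every initial state and every fair schedule give
$$\max_ie_i\le\Big(\frac1{2\rho}+\frac72\Big)\Delta .$$

This range contains the penalty $\rho\approx0.3$ that performs best in the experiments of [1]. At that penalty, for small $\Delta$ and large rings, giving every second agent a *finer* quantizer raises the error from $O(\Delta)$ to order $\Delta^{1/3}$.

**Remark 3 (Agreement on each link).** Suppose both directions of each edge use the same level, equal to $\Delta$ divided by an odd integer that may vary between edges. Each rounding cell then lies inside one cell of level $\Delta$, so the proof of Proposition 1(a) still applies. Zooming by a factor of three, agreed link by link, therefore preserves the size-independent equilibrium bound.

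## VI. Conclusions

We quantified the cost of uncoordinated levels in quantized consensus ADMM. On large rings with random inputs and mixed levels, the synchronous error floor has order $\Delta^{1/3}$ for small $\Delta$. A common level gives $O(\Delta)$ when $\rho\le1/2$. The cube-root analysis relies on the monotonicity available at degree two. On other graphs we have treated only worst-case equilibria, and the typical error from zero initialization remains open.

## Appendix A: Proof of Lemma 1

The inequalities (5) are equivalent to $a_i<s_{i-1}+\Delta_i/2$ and $s_i<a_i+\Delta_i/2$. Write $s=s_{i-1}$. The first inequality says $u_i<X$, where
$$X=v_i-y_i+(s+\Delta_i/2)/\kappa .$$
Write $X=\Delta_{i+1}(K+U)$ with $K\in\mathbb Z$ and $U\in(0,1]$. Then
$$u_i=\Delta_{i+1}K,\qquad a_i-\Delta_i/2=x:=s-\kappa\Delta_{i+1}U .$$
By the choice of $v_{i+1}$,
$$s_i\text{ is the unique point of }\Delta_{i+1}K+\Delta_i\mathbb Z\text{ in }[x,x+\Delta_i).\tag{6}$$
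This gives $|s_i-s|\le\Delta$. Since $u_i\ge X-\Delta$ and $1/\kappa-1=1/(2\rho)$, we also obtain, in both components,
$$R_i-R_{i-1}\ge\frac{s_{i-1}}{2\rho}-y_i-2\Delta .\tag{7}$$

Now condition on $y_1,\dots,y_{i-1}$, so that $X$ is a constant minus $y_i$. Choose an integer $Q$ divisible by the denominators of all rational ratios of elements of $\mathcal D$. By Weyl's equidistribution theorem, we may take $Q$ so large that, for every irrational ratio $r$ of such elements and every real $h$, the fractional parts of $h+r,\dots,h+Qr$ have mean within $b/2$ of $1/2$.

Add to $X$ an independent variable uniform on $[0,Q\Delta_{i+1}]$. This changes the expectation of $s_i-s$ by at most
$$\Delta\sup_{|h|\le Q\Delta}\|f(\cdot+h)-f\|_{L^1},$$
which is at most $b\Delta/2$ for small $\Delta$. After conditioning on $y_i$, it therefore suffices to prove the estimate with error $b\Delta/2$ when $X$ is uniform on an arbitrary interval of length $Q\Delta_{i+1}$. In that case $U$ is uniform and, given $U$, the integer $K$ is uniform on $Q$ consecutive values.

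*Irrational $\Delta_{i+1}/\Delta_i$.* By (6), $\mathbb E[s_i\mid U]\ge x+\Delta_i/2-b\Delta/2$. Hence
$$\mathbb E[s_i-s]\ge\frac{\Delta_i-\Delta_{i+1}}2+\frac{1-\kappa}2\Delta_{i+1}-\frac{b\Delta}2 .$$

*Rational $\Delta_{i+1}/\Delta_i$.* Let $g\mathbb Z=\Delta_i\mathbb Z+\Delta_{i+1}\mathbb Z$ with $g>0$, and let $M=\Delta_{i+1}/g$. Given $U$, the point $s_i$ is uniform on $g\mathbb Z\cap[x,x+\Delta_i)$. Its mean is $g\lceil x/g\rceil+(\Delta_i-g)/2$.

If $x$ is replaced by $x'=s-\Delta_{i+1}U$, which is uniform over $M$ whole cells, this expression has expectation $s+(\Delta_i-\Delta_{i+1})/2$. Returning from $x'$ to $x$ adds $g$ times the number of points of $g\mathbb Z$ in $[x',x)$. A point $s-\Delta_{i+1}\tau$ with $\tau\in[0,1)$ lies in that interval with probability
$$\min\{1,\tau/\kappa\}-\tau\ge(1-\kappa)\min\{\tau,1-\tau\}.$$
The values of $\tau$ corresponding to $g\mathbb Z$ are $M$ equally spaced points of $\mathbb R/\mathbb Z$.

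If $\Delta_{i+1}>\Delta_i$, then $M\ge2$, so $\tau$ and $\tau+\lfloor M/2\rfloor/M$ are at circular distance at least $1/3$. By the triangle inequality, the mean of $\min\{\tau,1-\tau\}$ over the $M$ points is at least $1/6$. The added expectation is then at least $(1-\kappa)\Delta_{i+1}/6$. In the other cases it is nonnegative. $\square$

## Appendix B: Proof of Lemma 2

It suffices to treat edge $0$. Put $H=2t^2\sigma\sqrt L$. Obtain $u_0$ and $v_1$ by rounding $H+2\rho\max\{\mu,0\}$ and $H+2\rho\max\{-\mu,0\}$ up to their lattices. For small $\Delta$,
$$H\le u_0,v_1\le3t^2\sigma\sqrt L,\qquad|s_0-2\rho\mu|\le\Delta .$$

*Growth of one branch.* Any $2P$ consecutive agents contain a pair with $\Delta_i<\Delta_{i+1}=\Delta$. Summing Lemma 1 therefore gives
$$s_k-s_0\ge\Delta(2bk-1)+M_k,\qquad0\le k\le N,$$
where $M_k$ is a martingale with $M_0=0$ and increments bounded by $2\Delta$. Let $S_k=\sum_{i=1}^k(y_i-\mu)$. Summing (7) yields
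$$R_k-R_0\ge\lambda k^2-S_k-D,\qquad D=\frac1{2\rho}\sum_{h=0}^{N-1}\big[\Delta(3+4\rho-bh)-M_h\big]_+ .\tag{8}$$
For $h\ge2(3+4\rho)/b$, the $h$th summand is at most $2\Delta h$, and it vanishes unless $M_h<-b\Delta h/2$. By Azuma's inequality, this event has probability at most $e^{-b^2h/32}$. Minkowski's inequality gives $\|D\|_{L^2}\le C_0\Delta$, with $C_0$ depending only on $\rho$ and $P$.

The Hájek–Rényi inequality [15] states that $\Pr(\exists k\ge1:|S_k|\ge r_k)\le\sigma^2\sum_kr_k^{-2}$ for positive nondecreasing $r_k$. Since $H/2=\lambda t^2L^2$ and $\sigma^2/\lambda^2=L^3$,
$$\Pr\big(\exists k:S_k>H/2+\lambda k^2\big)\le L^3\int_0^\infty\frac{dk}{(t^2L^2+k^2)^2}=\frac\pi{4t^3}.$$
For small $\Delta$, second moments also give
$$\Pr(D>H/2)\le\tfrac15t^{-3},\qquad\Pr(S_N+D>\lambda N^2)\le2(L/N)^3\le2t^{-3}.$$
By (8), with probability at least $1-3t^{-3}$, the branch is nonnegative and satisfies $R_N\ge R_0$.

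*Closing the ring.* The reflection
$$(y_i,\Delta_i,u_i,v_i)\mapsto(-y_{1-i},\Delta_{1-i},v_{1-i},u_{1-i})$$
exchanges the two inequalities in (5) and preserves our hypotheses, with $\mu$ replaced by $-\mu$. It therefore gives a branch $R'_N,\dots,R'_0$, built from right to left with $R'_N=R_0$. With probability at least $1-3t^{-3}$, this branch is nonnegative and satisfies $R'_0\ge R'_N$.

Both branches satisfy (5) for $i=1,\dots,N$. So does their componentwise minimum, because the left sides of (5) are nondecreasing. On the two events above, this minimum equals $R_0$ at both ends. It is thus a nonnegative barrier on the ring, and $(u_0^\ell,v_1^\ell)\le R_0$ at all times under all schedules.

Apply the same argument to $(-y,-z)$, whose dynamics differ only in the rounding of ties. A union bound over the four branches completes the proof. $\square$

## Appendix C: Proof of Theorem 1 and Its Corollaries

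We use throughout that $\sigma/\sqrt L=\lambda L=(b/4)^{1/3}\varepsilon$. We prove the lower and upper bounds with probability at least $1-\eta/2$ each.

### A. Lower bounds

Choose $t$ so that $36t^{-3}=\eta/8$, and set $m=\lceil(576t^2/\eta)^2L\rceil$. Take $C$ large enough that $N\ge2m$. Place $\lfloor N/(2m)\rfloor$ disjoint pairs of adjacent blocks of length $m$ on the ring.

Call a pair *good* if:

- the input sums of its two blocks differ by at least $\eta\sigma\sqrt m/8$;
- its three delimiting edges satisfy $J_i\le3t^2\sigma\sqrt L$.

For small $\Delta$, the central limit theorem bounds the failure probability of the first condition by $\eta/8$. Lemma 2 gives the same bound for the second. By Markov's inequality, at least half of the pairs are good with probability at least $1-\eta/2$. We work on this event.

In each good pair, set $\psi_i=1$ on the block with the larger input sum and $\psi_i=-1$ on the other. Set $\psi_i=0$ elsewhere. Then $\sum_i\psi_i=0$ and
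$$\Gamma:=\sum_i\psi_iy_i\ge\frac{\eta N\sigma}{64\sqrt m}\ge c_1N\varepsilon ,$$
where $c_1$ depends only on $P$, $\eta$ and $\max\{\rho,1\}$. In particular, $N\Delta\le\Gamma/2$ for small $\Delta$.

The flow differences telescope within each block, so a good pair contributes at most $12t^2\sigma\sqrt L$ in absolute value to the sum below. By the choice of $m$, every reachable state satisfies
$$\Big|\sum_i\psi_i(\varphi_i-\varphi_{i-1})\Big|\le\Gamma/6 .\tag{9}$$
Finally, $\Phi:=\sum_i\psi_iw_i$ satisfies $\Phi\le N\operatorname{err}(w)$.

*Part (a).* Denote the next synchronous state by a superscript $+$. By (2) and (3), $u_{i-1}^+-v_{i+1}^+$ is within $\Delta/2$ of $a_i-(\varphi_i-\varphi_{i-1})$. Every state also satisfies $u_i-v_i=u_{i-1}-v_{i+1}+2(\varphi_i-\varphi_{i-1})$. Hence, up to an error of at most $\Delta/2$,
$$(1+2\rho)w_i^+=y_i+2\rho w_i+2(\varphi_i^+-\varphi_{i-1}^+)-(\varphi_i-\varphi_{i-1}).$$
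Multiplying by $\psi_i$, summing and using (9) gives $\Phi^+\ge\kappa\Phi+(1-\kappa)\Gamma/4$. Since $\Phi^0=(1-\kappa)\Gamma$, we obtain $\Phi^\ell\ge(1-\kappa)\Gamma/4$ for all $\ell$.

*Part (b).* An update of either or both variables of edge $i$ replaces $s_i$ by a convex combination of its old value and numbers within $\Delta/2$ of $a_i$ or $a_{i+1}$. The old value has weight at most $1/2$. Fairness therefore gives
$$\limsup_\ell|s_i^\ell-2\rho\bar y|\le2\rho(e_i+e_{i+1})+\Delta/2 .$$
Summing (4) against $\psi$ and using (9), we get $(1+6\rho)\sum_ie_i+N\Delta/2\ge5\Gamma/6$. Thus $\sum_ie_i\ge\Gamma/(2+12\rho)$.

*Part (c).* At a $\theta$-stationary state, both $s_{i-1}$ and $s_i$ are within $\Delta/2+2\theta$ of $a_i$. Then (4) and (9) give $\Phi\ge\Gamma/2-2N\theta$.

### B. Upper bound

Choose $(u^*,v^*)$ with $u_i^*-u_{i-1}^*=\bar y-y_i$ and $v_{i+1}^*=u_i^*-2\rho\bar y$. This is a fixed point of the unquantized iteration, with all estimates equal to $\bar y$.

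By (2) and (3), the synchronous deviations $(\tilde u,\tilde v)$ from this point evolve by a stochastic matrix plus bounded rounding errors. The matrix is irreducible with positive diagonal, so one of its powers strictly contracts the difference between the largest and smallest component. All differences between components therefore stay bounded.

We compare the trajectory with its reflection about agent $0$. Define the finite numbers
$$A_k=\limsup_\ell|\tilde u_k^\ell-\tilde v_{-k}^\ell|,\qquad B_k=\limsup_\ell|\tilde v_k^\ell-\tilde u_{-k}^\ell| .$$
Then $A_0=(1+2\rho)e_0$. Subtracting the corresponding updates gives, for $k\ge1$,
$$\begin{aligned}B_1&\le|1-2\kappa|A_0+\Delta,\\A_{k-1}&\le\kappa A_k+(1-\kappa)B_k+\Delta,\\B_{k+1}&\le(1-\kappa)A_k+\kappa B_k+\Delta .\end{aligned}$$
With $T_k=A_k-B_{k+1}$, these imply
$$T_0\ge2\min\{2\rho,1\}e_0-\Delta,\qquad T_k\ge T_{k-1}-2\Delta,\qquad A_k-A_{k-1}\ge\frac{T_{k-1}}{2\rho}-\frac\Delta\kappa .$$
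Summing the last inequality gives, for every integer $m\ge1$,
$$2\min\{2\rho,1\}\,e_0\le\frac{2\rho(A_m-A_0)}m+(m+1+2\rho)\Delta .\tag{10}$$
Since $A_N=A_0$, every input satisfies
$$2\min\{2\rho,1\}\,e_0\le(N+1+2\rho)\Delta .\tag{11}$$

Now let $1\le t\le N/L$ and $m=\lceil tL\rceil$. We have
$$A_m\le J_m+J_{-m-1}+\Big|2\rho\bar y+\sum_{i=-m}^m(\bar y-y_i)\Big| .$$
Full turns around the ring cancel in the sum, so it has mean zero and variance at most $(2m+1)\sigma^2$. For small $\Delta$, the last term thus has second moment at most $11tL\sigma^2$. By Lemma 2 and Markov's inequality, $A_m\le7t^2\sigma\sqrt L$ with probability at least $1-35t^{-3}$. Substituting in (10) yields
$$\Pr(e_0>C_1t\varepsilon)\le35t^{-3},$$
where $C_1$ depends only on $P$ and $\max\{\rho,1\}$. By (11), after enlarging $C_1$, this also holds for $t>N/L$.

Integrating gives $\mathbb Ee_0^2\le71C_1^2\varepsilon^2$, and the same holds for every agent. Since $\limsup_\ell\operatorname{err}(w^\ell)^2\le\frac1N\sum_ie_i^2$, Markov's inequality completes the proof of Theorem 1. $\square$

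### C. The corollaries

The upper bound in Corollary 1 is (11). For the lower bound, take $\eta=1/2$ and centered Gaussian inputs, with $\sigma$ defined by $N=C(\rho\sigma/\Delta)^{2/3}$. The dynamics are invariant under a common scaling of inputs, states and levels, and $\Delta/\sigma\to0$ as $N\to\infty$. Hence Theorem 1 applies for large $N$, with $\varepsilon=N\Delta/(C\rho)$.

In Corollary 2, the local gradient step maps every $x$ to $x-(x-y_i)=y_i$. Each coordination phase therefore receives the input $y$. Since the minimizer is $\bar y$, Theorem 1(a) gives the claim. $\square$

## Appendix D: Proof of Proposition 1

At an equilibrium, $s_{ij}=z_{ij}+z_{ji}$ is within $\Delta_i/2$ of $a_i$ and within $\Delta_j/2$ of $a_j$. Let $\bar w$ be the mean estimate. Clearing denominators in (1) and summing over the agents gives
$$|\bar w-\bar y|=\frac1N\Big|\sum_{\text{edges }\{i,j\}}\Big(s_{ij}-\frac{a_i+a_j}2\Big)\Big|\le\frac{\bar d\Delta}4 .\tag{12}$$

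With a common quantizer $q$, the equilibrium lies on its lattice, so $q(a_i)=s_{ij}=q(a_j)$ on every edge. All $a_i$ then lie in one cell of width $\Delta$. Together with (12), this proves (a).

In general, $|a_i-a_j|\le(\Delta_i+\Delta_j)/2$ on every edge. Hence $|w_o-\bar w|\le\bar D_o/(2\rho)$, which gives the upper bound in (b).

For the lower bound, prescribe $a_i=a+\gamma\operatorname{dist}(o,i)$ with $0<\gamma<1/3$. On each edge, the open intervals of radii $\Delta_i/2$ and $\Delta_j/2$ about $a_i$ and $a_j$ overlap in length at least
$$\min\{\Delta_i,\ \Delta_j,\ (1-\gamma)(\Delta_i+\Delta_j)/2\}.$$
If $\Delta_i\mathbb Z+\Delta_j\mathbb Z=g\mathbb Z$, then $\Delta_i+\Delta_j\ge3g$, so this length is at least $g$. Otherwise the group is dense, and any $\gamma<1$ suffices.

For almost every $a$, each overlap therefore contains a point $z_{ij}+z_{ji}$ with $z_{ij}\in\Delta_j\mathbb Z$ and $z_{ji}\in\Delta_i\mathbb Z$. Choose $y$ so that (1) gives $w_i=a_i/(2\rho)$. The resulting state is an equilibrium with $|w_o-\bar w|=\gamma\bar D_o/(2\rho)$. Apply (12), and let $\gamma$ tend to $1/3$, or to $1$ when all ratios are irrational. $\square$

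## Appendix E: Proof of Proposition 2

Scale so that $\Delta=1$, and write $q$ for the common quantizer. Almost surely, $\kappa(y_i+k)\notin\frac12+\mathbb Z$ for all $i$ and all integers $k$. Then $F$ is constant near each integer state.

*Equilibria.* For $s\in\mathbb Z$, put $c_i(s)=\lfloor(s+\frac12)/\kappa-s-y_i\rfloor$. For an integer $h$,
$$q\big(\kappa(y_i+s+h)\big)=s\iff c_i(s-1)\le h\le c_i(s).$$
Since $1/\kappa-1\ge1$, we have $c_i(s)>c_i(s-1)$.

With probability tending to one, $\sum_ic_i(s)\ne0$ for every $s$. Indeed, when $|\bar y-\mu|\le1$, only a fixed finite set of values of $s$ can give a zero sum. For each of them, the $c_i(s)$ are i.i.d. with finite variance, which is positive because $\sigma\ge1$. By the central limit theorem, the probability of a zero sum tends to zero.

On this event there is a unique $s$ with
$$\sum_ic_i(s-1)<0<\sum_ic_i(s).\tag{13}$$
The equilibria are exactly the integer states satisfying
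$$v_{i+1}=u_i-s,\qquad h_i:=u_i-u_{i-1}\in[c_i(s-1),c_i(s)].$$
Such states exist by (13), and adding the same integer to all components preserves them. By monotonicity, every trajectory lies between two equilibria and is bounded.

*Envelopes.* Fix an initial state and a fair schedule. Let $\overline z=\lceil\limsup z^\ell\rceil$ and $\underline z=\lfloor\liminf z^\ell\rfloor$, componentwise. Local constancy and monotonicity give $F(z^\ell)\le F(\overline z)$ for large $\ell$. Fairness then gives $\overline z\le F(\overline z)$.

At an integer state, the two targets in (3) sum to $u_i+v_i$. Thus $F$ preserves the sum of the components, and so $\overline z=F(\overline z)$. Likewise, $\underline z$ is an equilibrium. Let
$$G=\max_i(\overline u_i-\underline u_i)=\max_i(\overline v_i-\underline v_i).$$
We show that $G\le3+2\rho$.

*An edge that can be lowered.* Some $i$ with $\overline u_i-\underline u_i=G$ satisfies
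$$\overline h_i>c_i(s-1),\qquad\overline h_{i+1}<c_{i+1}(s).$$
To find it, start at any maximizer. If the second inequality fails, then $\overline h_{i+1}\ge\underline h_{i+1}$, so $i+1$ is also a maximizer, and it satisfies the first inequality. Continue to the right; by (13) this process stops. If only the first inequality fails, move to the left in the same way.

Lowering $\overline u_i$ and $\overline v_{i+1}$ by one therefore gives another equilibrium $z'$.

*Bounding the gap.* Take $\delta>0$ small, and consider times after which $\underline z-\delta\le z^\ell\le\overline z+\delta$. Put $\xi^\ell=\overline u_i-u_i^\ell$ and $\zeta^\ell=\overline v_{i+1}-v_{i+1}^\ell$.

At all these times, $\min\{\xi^\ell,\zeta^\ell\}<1$. Otherwise $z^\ell\le z'+\delta$. Since $F(z'+\delta)=z'$, monotonicity and fairness would then give $\limsup z^\ell\le z'$, contradicting the definition of $\overline z$.

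Suppose an update of $u_i$ produces $\xi^{\ell+1}\ge1$. Then $\zeta^{\ell+1}<1$. The target of $v_{i+1}$ is at most $\overline v_{i+1}$, so (2) gives $\zeta^\ell<2$. By (3), the target of $u_i$ lies below $\overline u_i$ by an integer no larger than $\kappa(G+\delta)+2(1-\kappa)+1$. For small $\delta$, this integer is at most
$$T=\lfloor\kappa G+2(1-\kappa)+1\rfloor .$$
Every late update of $u_i$ thus satisfies $\xi^{\ell+1}\le\max\{1,(\xi^\ell+T)/2\}$. Since $T\ge1$, fairness gives $\limsup\xi^\ell\le T$, and hence $G\le T$. Rearranging yields $G\le2+1/(1-\kappa)=3+2\rho$.

Each estimate is therefore asymptotically within $G/(1+2\rho)\le3$ of its value at $\overline z$. Proposition 1(a) with $\bar d=2$ completes the proof. $\square$
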